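# The Memory Cost of Deterministic Guarantees in Sampling-Based POMDP Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Online POMDP solvers can obtain deterministic value bounds by adding up the probabilities of the distinct trajectories they simulate. Avoiding double counting takes memory, and we determine how much. We consider planners that run $N$ simulations from the root, keep $m\ge\log_2 N$ bits between simulations, and report only bounds justified by the simulated trajectories. We prove that accounting, with probability $c$, for a trajectory of probability $p$ uses order $c^2/p$ of a total budget $Nm$.

For terminal rewards and a fixed policy, this law is tight on every POMDP, up to constant factors, logarithmic additive memory and a small prescribed loss in the certified mass. For certifying that a given policy is near-optimal, it is tight up to a logarithmic factor at any fixed slack in the accuracy. With $n$ equally likely trajectories, narrowing the trivial value interval by any constant fraction requires $Nm=\Omega(n^2)$. This extends a theorem of Raz and Zhan on collecting all $n$ outcomes. Finally, for per-step rewards, a fixed policy of entropy rate $h$, horizon $T$ and $N=e^{\alpha T}$ with $0<\alpha\le h$, polynomial memory asymptotically halves the depth that can be certified.

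## 1 Introduction

An agent that acts on incomplete information is commonly modeled by a Partially Observable Markov Decision Process (POMDP). Exact solutions are rarely affordable, so online solvers estimate values from simulated trajectories. Such estimates can be wrong on an unlucky run.

Barenboim and Indelman [1] showed how to turn the same simulations into bounds that hold on every run. Each simulated trajectory contributes its exact probability and reward, and the remaining probability receives the best or worst possible value. No trajectory may contribute twice, so their algorithms store the visited trajectories. They show that the time overhead per simulation is small, and list the bookkeeping among the shortcomings of the method.

One may hope that this storage is an artifact of the implementation. A Monte Carlo estimate of a policy's value needs only a running sum. A certifying planner may also discard any sample it is unsure about, and its bounds need to be narrow only on typical runs. We show that the storage can indeed be reduced, but that beyond a certain point every saving is paid for proportionally in simulations.

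Our contributions are as follows. First, we prove that the executions of any memory-bounded sampling planner can be spliced into runs that give the same answers while repeating trajectories heavily. Then, for terminal rewards, we derive lower bounds for evaluating a given policy and for certifying its near-optimality. They hold on every instance, for any data structure and any adaptive choice of actions at history nodes. For per-step rewards and a fixed policy with an entropy rate, we determine the asymptotic certifiable depth. Last, we give matching algorithms, one of which replaces the visited set by a small bit array. All results concern planners that sample from the root and whose bounds are no tighter than those of [1] on the simulated trajectories.

## 2 Related Work

POMCP [2] and DESPOT [3] scale to large POMDPs by sampling, with asymptotic and probabilistic guarantees, respectively. The bounds of [1] make the guarantees of such solvers deterministic, and Massas and Indelman [4] recently extended the approach to robust MDPs. Both works compute their certificates from a stored search tree. We know of no lower bound on the memory that these certificates require.

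The closest result is the memory-bounded coupon collector of Raz and Zhan [5]. A machine with $m$ bits that must be certain it has seen all $n$ uniform coupons needs $N(m+\log n)=\Omega(n^2)$, where $N$ is the number of samples. They deduce a bound $\Omega(ns)$ for zero-error computation of a function of sensitivity $s$ from random queries. Dinur [6] proved nearly quadratic bounds with bounded error, for parity and majority among other functions.

Neither result covers our task. An interval of constant width tolerates missing any particular light trajectory, and it is easy to find if error is allowed. We treat partial coverage, arbitrary distributions and adaptive actions. Corollary 1 also strengthens the zero-error bound in their model.

Deterministic approximation of the number of distinct elements needs linear memory [7]. That bound requires accuracy on all streams, whereas we require validity on all streams and accuracy only on random ones.

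Our proofs use several known ideas. Cutting a computation at its memory states goes back to Borodin and Cook [8]. Bounding a sequential coupling by relative entropy is due to Marton [9]. Measuring information relative to an earlier memory state appears in Braverman, Garg and Woodruff [10]. The new step is to couple the segments of a run to one another, at a separate time scale for each trajectory. Our algorithms use list scheduling [11] and a block-by-block sweep in the spirit of Munro and Paterson [12].

## 3 Preliminaries

A POMDP has finite state, action and observation spaces, a prior $b_0$ and a horizon $T$. A history is $H_t=(a_{0:t-1},z_{1:t})$, and a policy $\pi$ maps histories to actions. A trajectory $\tau=(x_{0:T},a_{0:T-1},z_{1:T})$ has weight
$$p_\tau=b_0(x_0)\prod_{t=1}^T\mathbb P(x_t\mid x_{t-1},a_{t-1})\,\mathbb P(z_t\mid x_t).$$
Let $\Omega$ be the set of trajectories with $p_\tau>0$. We write $\tau\sim\pi$, and call $\tau$ compatible with $\pi$, if its actions are those prescribed by $\pi$. Simulating $\pi$ produces each $\tau\sim\pi$ with probability $p_\tau$, so $\sum_{\tau\sim\pi}p_\tau=1$.

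Except in Section 5.4, the return is a terminal reward $g_\tau=r(x_T)\in[0,1]$. For a *profile* $c\in[0,1]^\Omega$, define
$$\mathcal L_c(\pi)=\sum_{\tau\sim\pi}c_\tau p_\tau g_\tau,\qquad \mathcal U_c(\pi)=1-\sum_{\tau\sim\pi}c_\tau p_\tau(1-g_\tau).$$
We identify a set $C\subseteq\Omega$ with its indicator profile. Then $\mathcal L_C(\pi)\le V^\pi\le\mathcal U_C(\pi)$ are the bounds of [1, Theorem 2], with auxiliary value bounds $0$ and $1$.

A certification task consists of a candidate policy $\hat\pi$ and a class of policies $\Pi\ni\hat\pi$. Its gap is the convex function
$$\Delta(c)=\max_{\pi\in\Pi}\mathcal U_c(\pi)-\mathcal L_c(\hat\pi).$$
Taking $\Pi=\{\hat\pi\}$ gives policy evaluation. When $\Pi$ contains all policies, $\Delta(C)\le\epsilon$ certifies that $\hat\pi$ is $\epsilon$-optimal.

## 4 Memory-Bounded Planners

An *$(N,m)$-planner* performs $N$ simulations and keeps $m$ bits between them. Before each simulation it chooses a policy. It receives a trajectory sampled under that policy, with its weight and return, and updates its memory. Its output $[L,U]$ is computed from the final memory.

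Every step may use unlimited computation, the simulation index, a read-only random seed and a program tailored to the POMDP. We write
$$\bar m=m+\log_2(N+1).$$
The simulation loops of DB-POMCP and RB-POMCP [1] have this form, with the search tree counted as memory.

Given the seed, a *legal run* is a sequence of $N$ trajectories, each compatible with the policy chosen at that point. These are exactly the runs of positive probability. A planner is *admissible* if, for every seed and every legal run with visited set $C$,
$$L\le\mathcal L_C(\hat\pi),\qquad U\ge\max_{\pi\in\Pi}\mathcal U_C(\pi).$$
Thus it never claims more than the full bookkeeping of [1] would. On tree-structured POMDPs this is forced by correctness.

**Lemma 1.** *Suppose the terminal state determines the trajectory, and the planner learns rewards only from its simulations. If $L\le V^{\hat\pi}$ and $U\ge\max_{\pi\in\Pi}V^\pi$ for every terminal reward function with values in $[0,1]$, every seed and every legal run, then the planner is admissible.*

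*Proof.* Change the rewards of all unvisited terminal states to $0$, or all to $1$. The run and its output are unchanged, and each $V^\pi$ becomes $\mathcal L_C(\pi)$ or $\mathcal U_C(\pi)$, respectively. ∎

Two trajectories *conflict* if they share a history and take different actions there. We assign two convex costs to a profile:
$$D(c)=\max_{Q\ \text{pairwise conflicting}}\ \sum_{\tau\in Q}\frac{c_\tau}{p_\tau},\qquad W(c)=\sum_{\tau\in\Omega}\frac{c_\tau^2}{p_\tau}.$$
Singletons count as pairwise conflicting sets.

Informally, catching $\tau$ with probability $c_\tau$ takes about $c_\tau/p_\tau$ simulations. Conflicting trajectories cannot be awaited together, which gives the time cost $D$. While $\tau$ is awaited, its share of the memory is about $c_\tau$ bits, which gives the memory–time cost $W$.

## 5 Limits of Deterministic Guarantees with Bounded Memory

### 5.1 Splicing Runs

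A deterministic guarantee must hold on every legal run, however unlikely. Our main theorem constructs legal runs that make little progress without the planner noticing.

**Theorem 1.** *For every POMDP and every $(N,m)$-planner, there is a random seed and legal run such that:*

1. *the seed and final memory have the same joint distribution as in a true execution;*
2. *the probabilities $c_\tau$ that this run visits $\tau$ satisfy*
$$D(c)\le N,\qquad W(c)\le 14N\bar m.$$

*If the planner is admissible, then $\mathbb E[U-L]\ge\Delta(c)$.*

*Proof.* See Appendix A.1. ∎

The true execution may visit far more trajectories than the spliced run, but the planner cannot claim credit for them.

The theorem also applies to the random-query model of [5], in which a machine receives independent uniform indices $i\in\{1,\dots,n\}$ with the input bits $y_i$. For a possibly partial Boolean function $f$, let $\operatorname{cert}(f,y)$ be the fewest bits of $y$ that determine $f(y)$. Let $s(f,y)$ count the single-bit flips that stay in the domain and change $f(y)$.

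**Corollary 1.** *Suppose a machine with $N$ random queries and $m$ bits never outputs a wrong value of $f$, and answers with probability at least $1/2$ on $y$. Then*
$$56N\bar m\ge\max\{\operatorname{cert}(f,y)^2,\ n\,s(f,y)\}.$$

*Proof.* See Appendix A.2. ∎

The second term is the bound of [5]. The first gives $\Omega(n^2)$ for distinguishing at most $n/3$ ones from at least $2n/3$ ones. For large $n$, that problem has sensitivity zero and constant bounded-error complexity.

### 5.2 Fixed Policy Guarantees

Let $\Pi=\{\hat\pi\}$, and let sums in this subsection range over $\tau\sim\hat\pi$. Then $\Delta(c)=1-\sum c_\tau p_\tau$. Let $\Gamma(N,m)$ be the largest *certified mass* $1-\mathbb E[U-L]$ of an admissible $(N,m)$-planner, and define
$$\Phi(N,m)=\max\Big\{\sum c_\tau p_\tau:\ 0\le c_\tau\le\min(1,Np_\tau),\ \ \sum \frac{c_\tau^2}{p_\tau}\le Nm\Big\}.$$

**Theorem 2.** *For every terminal-reward POMDP and fixed policy,*
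$$\Gamma(N,m)\le\Phi(N,14\bar m).$$
*Conversely, let $m\ge2$, $\delta,\eta\in(0,1)$ and $N'=72\lceil\ln(1/\delta)\rceil N$. Then*
$$\Gamma\big(N',\,2m+O(\log(N'/\eta))\big)\ge(1-\delta)\Phi(N,m)-\eta.$$

*Proof.* See Appendix A.3. ∎

**Corollary 2.** *In the same setting,*
$$\Gamma(N,m)\le\Big(14N\bar m\sum p_\tau^3\Big)^{1/2}.$$
*If $\hat\pi$ has $n$ equally likely trajectories, then $\Phi(N,m)=\min\{1,\,N/n,\,\sqrt{Nm}/n\}$, and certified mass $\gamma>0$ requires $N\bar m\ge\gamma^2n^2/14$.*

*Proof.* See Appendix A.3. ∎

In the uniform example, the method of [1] reaches any constant width with $O(n)$ simulations and $O(n)$ stored trajectories. Every admissible planner that reaches a constant width below one with $O(n)$ simulations needs $\Omega(n)$ bits. The storage can therefore be improved by at most the length of one record, up to a constant factor.

### 5.3 Optimality Guarantees

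Now let $\Pi$ contain all policies. The cost of the cheapest $\epsilon$-certificate for $\hat\pi$ is
$$\Lambda_m(\epsilon)=\min\Big\{D(C)+\frac1m\sum_{\tau\in C}\frac1{p_\tau}:\ C\subseteq\Omega,\ \Delta(C)\le\epsilon\Big\},$$
with $\min\emptyset=\infty$.

**Theorem 3.** *Fix a terminal-reward POMDP, a candidate policy $\hat\pi$, $\epsilon\in[0,1)$ and $\delta\in(0,1)$.*

1. *Every admissible $(N,m)$-planner with $\mathbb E[U-L]\le\epsilon$ has*
$$N\ge\frac{\delta^2}{15}\,\Lambda_{\bar m}(\epsilon+2\delta).$$
2. *If $m\ge2$ and $\Lambda=\Lambda_m(\epsilon)$ is finite, some admissible planner achieves $\mathbb E[U-L]\le\epsilon+\delta$ with $N=\big\lceil64\Lambda\lceil\ln(m\Lambda/\delta)\rceil\big\rceil$ simulations and $2m+O(\log N)$ bits.*

*Proof.* See Appendix A.4. ∎

Theorem 3 fixes the candidate in advance. When the policy is selected during planning, as in DB-POMCP and RB-POMCP, the prior alone still gives a bound.

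**Corollary 3.** *Suppose an $(N,m)$-planner reports $L\le\max_\pi\mathcal L_C(\pi)$ and $U\ge\max_\pi\mathcal U_C(\pi)$ on every legal run with visited set $C$. Then*
$$\mathbb E[U-L]\ge1-\Big(14N\bar m\sum_x b_0(x)^3\Big)^{1/2}.$$

*Proof.* See Appendix A.4. ∎

### 5.4 Impact of the Entropy Rate on the Certified Depth

Consider a fixed policy with rewards $r_t\in[0,1]$ at times $0,\dots,T$. Write $p(\tau_t)$ for the probability of a prefix of depth $t$. The bounds of [1], with auxiliary bounds $0$ and $T+1-t$, are
$$\mathcal L=\sum_{t=0}^T\ \sum_{\tau_t}p(\tau_t)\,r_t,\qquad \mathcal U=T+1-\sum_{t=0}^T\ \sum_{\tau_t}p(\tau_t)(1-r_t).$$
The inner sums range over the distinct visited prefixes compatible with the policy. Here admissible means $L\le\mathcal L$ and $U\ge\mathcal U$ on every legal run. We call $T+1-\mathbb E[U-L]$ the *certified depth*.

**Theorem 4.** *Fix a POMDP and a policy for which $-\frac1t\ln p(\tau_t)\to h>0$ in probability. Let $N=\lceil e^{\alpha T}\rceil$ and $m=e^{\beta T+o(T)}\ge T^2$, with $\alpha>0$ and $\beta\ge0$. As $T\to\infty$, the largest certified depth of an admissible $(N,m)$-planner is*
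$$\Big(\min\Big\{1,\ \frac\alpha h,\ \frac{\alpha+\beta}{2h}\Big\}+o(1)\Big)T.$$

*Proof.* See Appendix A.5. ∎

The assumption holds for a finite-state controller whose joint chain of states, observations and controller nodes is irreducible with positive entropy rate. For $\alpha\le h$, unlimited memory certifies depth asymptotic to $(\ln N)/h$, and polynomial memory certifies half of that.

## 6 Algorithms

Both algorithms decide which simulated trajectories to *count*, and never count one twice. For a fixed policy, counting $\tau$ adds $p_\tau g_\tau$ to $L$ and subtracts $p_\tau(1-g_\tau)$ from $U$, starting from $[0,1]$. Rounding both amounts down preserves admissibility.

### 6.1 Hashed Sweep

The first algorithm handles a fixed policy and needs no precomputed tables.

> **Algorithm 1: Sweep$(\theta,\delta,B)$**
>
> 1. Set $F=\lceil1/(\delta\theta B)\rceil$. Draw a universal hash function from trajectories to $\{1,\dots,F\}\times\{1,\dots,B\}$.
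> 2. For each phase $i=1,\dots,F$, clear an array of $B$ flags and run $\lceil\ln(1/\delta)/\theta\rceil$ simulations.
> 3. During phase $i$, if a simulated $\tau$ has $p_\tau\ge\theta$, hashes to $(i,j)$, and flag $j$ is clear, count $\tau$ and set flag $j$.

**Lemma 2.** *For $\theta\in(0,1]$ and $\delta\in(0,1)$, Sweep never counts a trajectory twice. It counts each $\tau\sim\hat\pi$ with $p_\tau\ge\theta$ with probability at least $1-2\delta$.*

*Proof.* Each trajectory has one phase and one flag, which gives the first claim. At most $1/\theta$ trajectories pass the threshold, so $\tau$ shares its hash value with another with probability at most $1/(\theta FB)\le\delta$. It fails to appear in its phase with probability at most $\delta$. ∎

Hash collisions can widen the interval but cannot invalidate it. For $n$ equally likely trajectories and constant $\delta$, Sweep with $\theta=1/n$ uses $O(n+n^2/B)$ simulations.

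### 6.2 Scheduled Sweep

The second algorithm is a converse to Theorem 1. It schedules conflicting trajectories at different times and lets rarely awaited trajectories share flags. The schedule is part of its program.

**Lemma 3.** *Let $c$ be a profile, $B\ge2$, $\delta\in(0,1)$ and $\kappa=\lceil\ln(1/\delta)\rceil$. For every positive integer*
$$N\ge8\kappa D(c)+64\kappa W(c)/B,$$
*there is a planner with $N$ simulations and at most $2B+\log_2N$ flags that counts each $\tau$ with probability at least $(1-\delta)c_\tau$. It counts only simulated trajectories with $c_\tau>0$, and none twice.*

*Proof.* See Appendix A.6. ∎

## 7 Discussion and Future Work

The lower bounds identify two ways to avoid the trade-off. A planner can select outcomes by name instead of sampling them, since depth-first enumeration needs no visited set. It can also use information shared by different trajectories, such as a common state, to obtain bounds tighter than those of [1]. Lemma 1 rules out the second option for tree-structured POMDPs with black-box rewards.

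Three questions remain. We do not know whether the logarithmic factor in Theorem 3 can be removed. For a policy selected during planning, we have the lower bound of Corollary 3 but no characterization on every instance. Finally, Scheduled Sweep is tailored to the instance and its program may be large. It shows that the lower bounds are tight in our model, but leaves open whether one compact algorithm can match it everywhere.

## 8 Conclusions

For planners that sample from the root and certify values through the trajectories they visit, memory and simulations are linked by the cost $\sum_\tau c_\tau^2/p_\tau$. With many equally likely trajectories, the bookkeeping of [1] is necessary up to the size of a record. Reducing it to logarithmic memory nearly squares the number of simulations.

## Appendix A: Mathematical Analysis

Entropy $\mathsf H$ and mutual information $\mathsf I$ are in nats, and $(v)_+=\max(v,0)$. Powers of two may have negative exponents.

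### A.1 Theorem 1

Since $D$ and $W$ are convex, it suffices to construct the run for each seed and average the profiles. We therefore fix the seed.

Let $\mathcal K$ be the set of visit profiles $c$ of random legal runs that have the true distribution of final memory and satisfy $D(c)\le N$. There are finitely many legal runs, so $\mathcal K$ is convex and compact.

In the true execution, let $n_\tau$ be the expected number of simulations whose policy is compatible with $\tau$. The expected number of visits to $\tau$ is $p_\tau n_\tau$. A policy is compatible with at most one member of a pairwise conflicting set $Q$, so $\sum_{\tau\in Q}n_\tau\le N$. Hence
$$c_\tau\le p_\tau n_\tau\ \text{ for all }\tau\quad\Longrightarrow\quad D(c)\le N.\tag{1}$$
In particular, the true execution shows that $\mathcal K$ is nonempty.

**Lemma 4.** *Let $\Omega'\subseteq\Omega$ be nonempty, and assign to each $\tau\in\Omega'$ a power of two $\ell_\tau$. There is $c\in\mathcal K$ with*
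$$\sum_{\tau\in\Omega'}\ell_\tau\,(c_\tau-2\ell_\tau p_\tau)_+\le(\ln2)\,\bar m\,\big(N+\max_\tau\ell_\tau\big).$$

*Proof.* **Step 1: continuous time.** Let $\xi=(\xi_\tau)_{\tau\in\Omega}$ be independent Poisson processes on $(0,\infty)$ with rates $p_\tau$. After choosing a policy $\pi$, the planner waits for the next point of any $\xi_\tau$ with $\tau\sim\pi$ and takes that $\tau$ as its simulation. It ignores all other points.

The compatible rates sum to one. This therefore reproduces the true execution, and the finishing time $Z$ has mean $N$.

Let $Y_u$ be the pair (number of completed simulations, memory) at time $u$. Set $Y_u=Y_0$ for $u<0$, and keep $Y_u$ constant after $Z$. It takes at most $2^{\bar m}$ values. Also, $Y_u$ is a function of $Y_{u-\ell}$ and the points in $(u-\ell,u]$.

For $A\subseteq\Omega$, write $\xi_A=(\xi_\tau)_{\tau\in A}$ and define
$$\varphi(u,\ell,A)=\mathsf H\big(Y_u\mid Y_{u-\ell},\ \xi_A|_{(u-\ell,u]}\big).$$
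We claim that
$$\varphi(u,\ell',A)\le\varphi(u,\ell,A)\qquad\text{for }\ell'\le\ell.\tag{2}$$
Adding $Y_{u-\ell'}$ to the conditioning on the right can only decrease the entropy. The result equals the left side, because $Y_u$ is determined by $Y_{u-\ell'}$, $\xi_A|_{(u-\ell',u]}$ and $\xi_{\Omega\setminus A}|_{(u-\ell',u]}$, and the last of these is independent of all the conditioning variables.

If the planner has finished by time $u-\ell$, then $Y_u=Y_{u-\ell}$. Thus
$$\int_0^\infty\varphi(u,\ell,\emptyset)\,du\le(\ln2)\,\bar m\int_0^\infty\mathbb P(Z>u-\ell)\,du=(\ln2)\,\bar m\,(N+\ell).\tag{3}$$

**Step 2: splicing.** Let $\ell_1>\dots>\ell_k$ be the distinct assigned lengths. Put $\Omega_j=\{\tau\in\Omega':\ell_\tau=\ell_j\}$ and $A_j=\Omega_1\cup\dots\cup\Omega_j$, with $A_0=\emptyset$.

Fix a shift $s\in[0,\ell_1)$. The *level-$j$ cells* are the intervals $J=(u-\ell_j,u]$ with $u\in s+\ell_j\mathbb Z$ and $u>0$. Each cell lies inside a cell of every earlier level. The *record* of $J$ is $(Y_{u-\ell_j},\xi|_J)$. It determines $Y_u$, the visits made during $J$, and the records of all subcells.

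Starting from $\xi$, we modify the points in stages $j=1,\dots,k$. We maintain that before stage $j$, the record of each individual level-$j$ cell has its original distribution. Nothing is required of the joint distribution of different cells.

In stage $j$, for each level-$j$ cell $J=(u-\ell_j,u]$, keep
$$K_J=\big(Y_{u-\ell_j},\ Y_u,\ \xi_{A_{j-1}}|_J\big)$$
and redraw the rest of its record as follows. Order $\Omega_j$, and let $\chi_{J,\tau}$ indicate that $\xi_\tau$ has a point in $J$. Draw fresh independent uniform variables $\omega_\tau\in[0,1]$ for $\tau\in\Omega_j$, **shared by all cells**. In the chosen order, set
$$\chi_{J,\tau}=\mathbf 1\{\omega_\tau<q_{J,\tau}\},\qquad q_{J,\tau}=\mathbb P\big(\chi_{J,\tau}=1\mid K_J,\ \chi_{J,<\tau}\big).$$
Here the conditional probability is that of the original process, evaluated at the kept data and the newly drawn earlier indicators. Then draw the remainder of the record from its original conditional distribution given $K_J$ and all these indicators.

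Within any one cell, this is an exact draw from the original conditional distribution given $K_J$. By the invariant, $K_J$ has its original distribution. So the new record has its original distribution, and almost surely leads from $Y_{u-\ell_j}$ to $Y_u$. The invariant passes to the next level.

There are countably many cells, so almost surely the new records join into a legal run with the same values of $Y$ at all level-$j$ endpoints. In particular, the final memory is unchanged.

Let $c^s$ be the visit profile after stage $k$. Summing over level-$k$ cells shows that the expected number of visits to $\tau$ is still $p_\tau n_\tau$. By (1), $c^s\in\mathcal K$.

**Step 3: one scale.** Let $\tau\in\Omega_j$. Later stages leave $\xi_\tau$ unchanged, so the final run visits $\tau$ only if $\omega_\tau<\sup_Jq_{J,\tau}$, where $J$ ranges over level-$j$ cells. The family $(q_{J,\tau})_J$ is independent of $\omega_\tau$. Therefore
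$$c^s_\tau\le\mathbb E\sup_Jq_{J,\tau}\le2\ell_jp_\tau+\sum_J\mathbb E\,(q_{J,\tau}-2\ell_jp_\tau)_+.\tag{4}$$

Each expectation in the last sum involves one cell, so it can be computed under the original distribution. Let $\bar q=\mathbb P(\chi_{J,\tau}=1)\le\ell_jp_\tau$. The variational formula for binary relative entropy gives
$$\operatorname{kl}(q\,\|\,\bar q)\ge q-\ln\big(1+(e-1)\bar q\big)\ge q-2\ell_jp_\tau.$$
Since relative entropy is also nonnegative,
$$\mathbb E\,(q_{J,\tau}-2\ell_jp_\tau)_+\le\mathsf I(\chi_{J,\tau};K_J,\chi_{J,<\tau})=\mathsf I\big(\chi_{J,\tau};Y_u\mid Y_{u-\ell_j},\xi_{A_{j-1}}|_J,\chi_{J,<\tau}\big).$$
The equality holds because $\chi_{J,\tau}$ is independent of the conditioning variables on the right.

Sum over $\tau\in\Omega_j$ by the chain rule. The indicators are functions of $\xi_{\Omega_j}|_J$, so the sum is at most
$$\psi_j(u):=\varphi(u,\ell_j,A_{j-1})-\varphi(u,\ell_j,A_j).$$
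Together with (4), this gives
$$\sum_{\tau\in\Omega_j}(c^s_\tau-2\ell_jp_\tau)_+\le\sum_{u\in s+\ell_j\mathbb Z,\ u>0}\psi_j(u).\tag{5}$$

**Step 4: all scales.** Let $s$ be uniform on $[0,\ell_1)$, and put $c=\mathbb E_s\,c^s\in\mathcal K$. Since $\ell_1$ is a multiple of $\ell_j$, the right side of (5) has mean $\ell_j^{-1}\int_0^\infty\psi_j$. Jensen's inequality gives
$$\sum_{j=1}^k\ \sum_{\tau\in\Omega_j}\ell_j(c_\tau-2\ell_jp_\tau)_+\le\int_0^\infty\sum_{j=1}^k\psi_j(u)\,du.$$
By (2), $\varphi(u,\ell_{j+1},A_j)\le\varphi(u,\ell_j,A_j)$. The integrand therefore telescopes to at most $\varphi(u,\ell_1,\emptyset)$, and (3) proves the lemma. ∎

**Proof of Theorem 1.** Let $c^*$ minimize $W$ over $\mathcal K$. First-order optimality gives
$$\sum_\tau\frac{c^*_\tau c_\tau}{p_\tau}\ge W(c^*)\qquad\text{for all }c\in\mathcal K.\tag{6}$$
For each $\tau$ with $c^*_\tau>0$, choose the power of two satisfying
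$$\frac{c^*_\tau}{8p_\tau}<\ell_\tau\le\frac{c^*_\tau}{4p_\tau}.$$
Since $D(c^*)\le N$, all these lengths are at most $N/4$. For the profile $c$ given by Lemma 4,
$$\tfrac54(\ln2)N\bar m\ \ge\ \sum_\tau\frac{c^*_\tau}{8p_\tau}\Big(c_\tau-\frac{c^*_\tau}2\Big)\ \ge\ \frac{W(c^*)}{16},$$
where the last step is (6). Thus $W(c^*)\le20(\ln2)N\bar m\le14N\bar m$.

Let $C$ be the visited set of a random run that witnesses $c^*\in\mathcal K$. Its output has the true distribution. Admissibility and convexity give $\mathbb E[U-L]\ge\mathbb E\,\Delta(C)\ge\Delta(c^*)$. Convexity preserves this inequality when we average over seeds. ∎

**Prefix form.** Parts 1 and 2 also hold with trajectories replaced by their prefixes of any fixed depth $t$. Add to the seed an independent, correctly distributed continuation for every simulation index, policy and compatible prefix. The planner becomes an $(N,m)$-planner for the POMDP truncated at depth $t$. Its output distribution is unchanged, and each of its legal runs extends to a legal run of the original planner.

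### A.2 Corollary 1

Fix $y$, and apply parts 1 and 2 of Theorem 1 with $T=0$ and a uniform prior on $n$ states. The spliced run answers with probability at least $1/2$.

Whenever it answers, the visited bits determine $f(y)$, since the same run is legal on every input that agrees on them. So they number at least $\operatorname{cert}(f,y)$ and include every sensitive bit. Hence $\sum_ic_i\ge\operatorname{cert}(f,y)/2$, and $c_i\ge1/2$ for each sensitive $i$. By Cauchy–Schwarz,
$$14N\bar m\ge n\sum_ic_i^2\ge\tfrac14\max\{\operatorname{cert}(f,y)^2,\ n\,s(f,y)\}.\qquad∎$$

### A.3 Theorem 2 and Corollary 2

Take $c$ from Theorem 1 and restrict it to $\tau\sim\hat\pi$. Since $D(c)\le N$ implies $c_\tau\le Np_\tau$, it is feasible for $\Phi(N,14\bar m)$. The certified mass is at most $1-\Delta(c)=\sum c_\tau p_\tau$, which proves the first inequality.

Conversely, let $c$ attain $\Phi(N,m)$, and extend it by zero. Trajectories compatible with $\hat\pi$ do not conflict, so $D(c)\le N$. Also $W(c)\le Nm$. Lemma 3 with $B=m$ therefore counts expected mass at least $(1-\delta)\Phi(N,m)$ in $N'$ simulations.

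Round each increment down to a multiple of $\eta/(2N')$. The two running sums take $O(\log(N'/\eta))$ bits, and the width grows by at most $\eta$. This proves Theorem 2.

For Corollary 2, Cauchy–Schwarz gives
$$\sum c_\tau p_\tau\le\Big(\sum c_\tau^2/p_\tau\Big)^{1/2}\Big(\sum p_\tau^3\Big)^{1/2}.$$
In the uniform case $\sum p_\tau^3=n^{-2}$. The three upper bounds $1$, $N/n$ and $\sqrt{Nm}/n$ on $\Phi$ follow, and the constant profile equal to their minimum is feasible. ∎

### A.4 Theorem 3 and Corollary 3

For part 1, take $c$ from Theorem 1, so that $\Delta(c)\le\epsilon$. Let $C=\{\tau:c_\tau\ge\delta\}$. Then $c-\delta\le\mathbf 1_C\le c/\delta$ coordinatewise.

The first inequality, with $\sum_{\tau\sim\pi}p_\tau=1$ for every $\pi$, gives $\Delta(C)\le\epsilon+2\delta$. The second gives
$$D(C)+\frac{W(C)}{\bar m}\le\frac N\delta+\frac{14N}{\delta^2}\le\frac{15N}{\delta^2}.$$

For part 2, let $C$ attain $\Lambda$. Since $\epsilon<1$, we have $1\le|C|\le W(C)\le m\Lambda$. Apply Lemma 3 to $\mathbf 1_C$, with $B=m$ and error parameter $\delta/(m\Lambda)$. Keep a counter of the counted trajectories.

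If the counter reaches $|C|$, output $[\mathcal L_C(\hat\pi),\max_\pi\mathcal U_C(\pi)]$. This is admissible because all of $C$ has been visited. Otherwise output $[0,1]$. By a union bound the second case has probability at most $\delta$, so the expected width is at most $\epsilon+\delta$.

For Corollary 3, fix a legal run and let $\pi$ maximize $\mathcal L_C$. Then $U-L\ge\mathcal U_C(\pi)-\mathcal L_C(\pi)$, which is at least the prior mass of the unvisited initial states. Apply the prefix form of Theorem 1 at depth $0$, followed by Cauchy–Schwarz as in A.3. ∎

### A.5 Theorem 4

Put $\rho=\min\{\alpha/h,(\alpha+\beta)/(2h)\}$. Note that $\bar m=e^{\beta T+o(T)}$.

**Impossibility.** The certified depth is at most $T+1$, so assume $\rho<1$. Fix $v\in(\rho,1)$ and $\gamma>0$ with $(h-\gamma)v>h\rho$. Set $t=\lfloor vT\rfloor$ and $\theta=e^{-(h-\gamma)t}$.

Apply the prefix form of Theorem 1 at depth $t$. Among prefixes compatible with the policy, those of probability greater than $\theta$ have total mass $o(1)$. On the others, $c\le Np$ and Cauchy–Schwarz give
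$$\sum_{p\le\theta}c\,p\le\theta\min\{N,\sqrt{14N\bar m}\}=\theta\,e^{h\rho T+o(T)}=o(1).$$
So the spliced run covers expected mass $o(1)$ at depth $t$.

Covered mass is nonincreasing in the depth, and $T+1-(\mathcal U-\mathcal L)$ is the sum of the covered masses over all depths. By admissibility, the certified depth is at most $t+o(T)$. Let $v$ decrease to $\rho$.

**Achievability.** Fix $0<v<\min(1,\rho)$ and $\gamma>0$ with $(h+\gamma)v<h\rho$. Set $t=\lfloor vT\rfloor$ and $\theta=e^{-(h+\gamma)t}$.

The depth-$t$ prefixes of probability at least $\theta$ have mass $1-o(1)$. Prefix probabilities decrease along a trajectory, so the same holds uniformly at all smaller depths.

For each depth $0,\dots,t$ in turn, run Sweep$(\theta,1/T,\lfloor m/2\rfloor)$ on prefixes of that depth. The total number of simulations is at most
$$e^{o(T)}\max\{\theta^{-1},\ \theta^{-2}/m\},$$
which is at most $N$ for large $T$.

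Start from $[0,T+1]$. For each counted prefix with probability $p$ and reward $r$, add $pr$ to $L$ and subtract $p(1-r)$ from $U$. Round both amounts down to multiples of $1/N$. This takes $O(T)\le m/2$ further bits and adds at most $2$ to the width. By Lemma 2, the planner is admissible and has certified depth at least $(1-o(1))t$. Let $v$ increase to $\min(1,\rho)$. ∎

### A.6 Lemma 3

**Jobs.** For each $\tau$ with $c_\tau>0$, set $w_\tau=2c_\tau$ if $c_\tau\le1/2$, and $w_\tau=\kappa$ otherwise. In both cases,
$$c_\tau\le w_\tau\le2\kappa c_\tau,\qquad 1-e^{-w_\tau}\ge(1-\delta)c_\tau.$$
Let $\ell_\tau$ be the power of two for which $y_\tau:=\ell_\tau p_\tau\in[w_\tau,2w_\tau)$. Create a job of duration $2\ell_\tau$ and demand $d_\tau=\min(1,y_\tau)$. Then
$$2\ell_\tau\le8\kappa c_\tau/p_\tau,\qquad d_\tau\le4c_\tau.\tag{7}$$

Order the actions. Write $\tau\prec\tau'$ if their action–observation sequences first differ in an action, and $\tau$ has the smaller one. This is a strict partial order, and two trajectories are comparable exactly when they conflict.

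**Schedule.** A job is available once all its predecessors have finished. Start available jobs one at a time whenever the total running demand is at most $B-1$. The demand never exceeds $B$, and it exceeds $B-1\ge B/2$ whenever an available job waits.

Take the last job to finish, then its last-finishing predecessor, and so on. These jobs form a chain. At every time before the end, a job of the chain is either running or available and waiting. By (7), the schedule has length at most
$$\sum_{\tau\in\text{chain}}2\ell_\tau+\frac2B\sum_\tau2\ell_\tau d_\tau\le8\kappa D(c)+\frac{64\kappa W(c)}B\le N.$$

The running interval of job $\tau$ contains an aligned window $J_\tau=[i\ell_\tau,(i+1)\ell_\tau)$ for some integer $i$. Perform the simulations at times $\zeta,\zeta+1,\dots,\zeta+N-1$, where the seed $\zeta$ is uniform on $[0,1)$.

The trajectories whose windows contain the current time are pairwise nonconflicting, so one policy is compatible with all of them. Simulate that policy. A trajectory is counted only inside its window.

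**Counting.** If $\ell_\tau\le1$, its window contains one simulation with probability $\ell_\tau$, and none otherwise. Count $\tau$ if it is drawn there. This has probability $y_\tau\ge c_\tau$ and needs no flag.

A window $J$ of length $\ell\ge2$ contains exactly $\ell$ simulations. Divide the trajectories assigned to it into buckets. Each trajectory with $y_\tau\ge1/2$ forms its own bucket. Pack the others greedily into buckets of total $y$-weight in $[1/2,1)$, with at most one lighter bucket. Give each bucket one flag, and count only the first of its members drawn during $J$.

A trajectory with $y_\tau\ge1/2$ is counted with probability at least $1-e^{-y_\tau}\ge(1-\delta)c_\tau$. Any other trajectory has $w_\tau=2c_\tau$ and lies in a bucket of total weight $y<1$. It is counted with probability
$$\frac{y_\tau}{y}\Big(1-(1-y/\ell)^\ell\Big)\ge y_\tau\,\frac{1-e^{-y}}y\ge\frac{y_\tau}2\ge c_\tau.$$

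**Memory.** Window $J$ has at most $1+2\sum_{\tau:J_\tau=J}d_\tau$ buckets. At any time, at most $\log_2N$ distinct aligned windows of length at least $2$ are open, and their trajectories have total demand at most $B$. So $2B+\log_2N$ flags suffice. The simulation index and the seed determine which bucket each flag represents. ∎
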